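# Local Regret Beyond First Order in Non-Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated games with smooth non-convex losses, in which a player measures regret against moving each of her actions a fraction at most $\delta$ of the way to a fixed target. Gradient methods keep this regret at $O(\delta^2)$ per round, which is the error of a linear approximation. We show that the true limit of efficient learning is $\delta^3$. On every compact convex set, a polynomial-time algorithm that sees one gradient per round attains $\delta^3$, up to logarithms and a polynomial in the dimension. Any larger exponent requires exponentially many queries, and is NP-hard for quadratics. For losses that are merely Lipschitz, the limit is $\delta^2$. Without constraints, every exponent below $3$ is attainable against every smooth finite-dimensional family of deviations. The same bounds hold for local equilibria.

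## 1 Introduction

A computationally bounded player in a non-convex game cannot compete with the best action in hindsight. Hazan, Singh and Zhang [HSZ17] proposed that she aim for local optimality instead. Their local regret measures the gradient of a sliding average of the losses. Without constraints, and for losses with Lipschitz Hessians, they also control the curvature of this average. Both guarantees concern the averaged function. They leave open how close to locally optimal a player can be for the losses that she actually suffers.

Cai, Daskalakis, Luo, Wei and Zheng [CDL+24] made this question quantitative, by asking how much the player could have saved through a deviation of size $\delta$. For smooth losses, gradient descent holds the saving to $O(\delta^2)$ per round. They call this the *first-order stationary regime*. At this accuracy curvature is invisible: a player who sits at a strict local maximum meets the bound.

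There are three reasons to suspect that $\delta^2$ is the limit. No deterministic learner does better, even on an interval. Even offline, finding a single point that does better takes exponentially many queries. Finally, on polytopes, second-order optimality is NP-hard to verify [MK87].

We show that a randomized player nevertheless gains one full order in $\delta$, and no more. The table gives the regret per round over a long horizon in dimension $n$, for $\delta\le 1/n$, with logarithms and regularity constants suppressed.

| Losses | Standard bound | Our algorithm | Lower bound for polynomially many queries |
|---|---|---|---|
| Lipschitz gradient | $\delta^2$ | $n^3\delta^3$ | $n\delta^3$ |
| Lipschitz only | $n^{1/4}\delta^{3/2}$ | $n^{7/4}\delta^2$ | $n^{1/2}\delta^2$ |

The standard bound in the second row comes from applying the one in the first row to a randomized smoothing of the losses.

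The algorithm learns how to randomize. It maintains a semidefinite relaxation of a distribution over deviations, and plays a stationary distribution of a Markov chain whose steps have the same first three moments. In directions where the relaxation has large variance, this strategy is spread out, so the benefit of a deviation is close to a cubic polynomial. The approximation error is handed to the deviation as a bonus. The bonus is large only in directions that the relaxation gives little weight, so it costs $\delta^3$ on average.

Section 2 defines the regret and proves the lower bounds. Section 3 contains the algorithm, and Section 4 its offline and non-smooth consequences. Section 5 treats general families of deviations, and Section 6 treats equilibria.

### 1.1 Related work

Window-averaged regret was extended to stochastic composite problems in [HMC21]. Hallak [Hal26] shows that it can be sublinear while dynamic regret is linear.

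The closest work is [CDL+24], whose interpolation deviations and equilibrium notion we adopt. They complement their $O(\delta^2)$ bounds with NP-hardness results at finer accuracy, for instance for the family of all $\delta$-local maps. They also treat finite families of deviations by sampling, which takes exponential time when applied to a net of ours. Other work enlarges the set of deviations that can be controlled to first order, to include gradient fields [Ahu24], proximal maps [CDL+25], exact forms [SFJ26] and linear maps [ZAT+25]. For non-convex losses these guarantees retain the $\delta^2$ error. Unrestricted deviations are intractable even in concave games [ADF+26]. To our knowledge, no polynomial-time algorithm for smooth losses was known to achieve an exponent above $2$ against interpolation deviations.

We borrow several ideas. Playing a fixed point of a learned deviation is the scheme of [BM07, GGM08], and stopping a Markov chain at a random time is used for this purpose in [CDL+24]. Our relaxation combines those of [Las01] and [LS91]; online learning over such relaxations appears in [Chr14]. The tractability of cubic terms in offline optimization was observed in [AG16]. Estimating derivatives from the noise [FKM05] and adding an inverse-covariance bonus [AR09] come from bandit optimization. The lower bounds adapt the hidden-direction argument of [NY83] and the connection between copositivity and local minima in [MK87].

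## 2 Setting

In round $t=1,\dots,T$, a learner draws an action $x_t\in\mathcal K$ and an adversary selects a loss $f_t$. The adversary knows the past, but not the learner's current draw.

**Assumption 2.1.**

1. $\mathcal K$ is a compact convex subset of the unit ball of $\mathbb R^n$.
2. Each $f_t:\mathbb R^n\to\mathbb R$ has a $\beta$-Lipschitz gradient, and $\|\nabla f_t\|\le L$ on $\mathcal K$.
3. The learner observes a vector $g_t$ which, conditionally on everything drawn before it, has mean $\nabla f_t(x_t)$ and second moment at most $L^2$.

The losses are never queried outside $\mathcal K$. A loss that is smooth only on $\mathcal K$ extends to $\mathbb R^n$ at the cost of a universal factor in $\beta$ [LG09]. We access $\mathcal K$ through a separation oracle. In running times, we treat convex projections, eigendecompositions and Gaussian sampling as exact.

### 2.1 Regret against local deviations

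**Definition 2.2.** The *$\delta$-local regret* is
$$\mathfrak R_\delta(T)=\max_{u\in\mathcal K,\ 0\le\alpha\le\delta}\ \sum_{t=1}^T\Big[f_t(x_t)-f_t\big((1-\alpha)x_t+\alpha u\big)\Big].$$

This quantity is nonnegative, and for $\delta=1$ it dominates the standard regret. Each summand is at most $\alpha\langle\nabla f_t(x_t),x_t-u\rangle+2\beta\delta^2$. Hence online gradient descent [Zin03] achieves $O(\beta\delta^2T+\delta L\sqrt T)$, the bound of [CDL+24].

### 2.2 Why the noise must be learned

A prescribed amount of noise cannot improve on gradient descent.

**Proposition 2.3.** *Let $\mathcal K=[-1,1]$. Suppose that the variance of $x_t$ given the past is a number $v_t\ge0$ fixed in advance. Then some $\beta$-smooth losses force $\mathbb E\,\mathfrak R_\delta(T)\ge\beta\delta^2T/6$.*

*Proof.* Let $v$ be the average of the $v_t$, and $m_t$ the mean of $x_t$ given the past. Against $f_t(x)=-\frac\beta2(x-m_t)^2$, averaging over $u=\pm1$ gives expected regret at least $\frac\beta2(\delta^2-2\delta v)T$. Against $f_t(x)=\frac\beta2x^2$, the target $u=0$ gives at least $\frac\beta2\delta vT$. One of these is at least $\beta\delta^2T/6$. ∎

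### 2.3 Why no more than one order can be gained

Both of the following bounds hold for a single loss that is repeated in every round.

**Theorem 2.4.** *Let $\mathcal K$ be the unit ball, $\delta\le1/16$, $1\le k\le n/648$ and $\nu\in\{1,2\}$. Consider a randomized learner whose rounds and value or derivative queries number at most $e^k/4$ in total. For some $O(1)$-Lipschitz loss on $\mathcal K$, which is $O(1)$-smooth if $\nu=2$,*
$$\mathbb E\,\mathfrak R_\delta(T)=\Omega\Big(T\min\big\{\delta^\nu,\ (n/k)^{\nu/2}\delta^{\nu+1}\big\}\Big).$$

*Proof.* Let $\rho=\delta\sqrt{n/(18k)}\ge6\delta$. Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,\infty)$. For a uniformly random unit vector $v$, put
$$f_v(x)=\|x\|^\nu-4\delta^\nu\,\psi\big(\langle v,x\rangle/\delta\big)\big(1-\psi(\|x\|/\rho)\big).$$
This has the stated regularity because $\rho\ge\delta$.

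Call $x$ *blind* if $\|x\|>\rho$ or $|\langle v,x\rangle|<\delta/3$. Near a blind point, $f_v=\|\cdot\|^\nu$. By concentration on the sphere, a fixed point fails to be blind with probability at most $2e^{-n\delta^2/(18\rho^2)}=2e^{-k}$. Comparing with the run on $\|\cdot\|^\nu$, all queried and played points are blind with probability at least $1/2$. Assume this event, and take $\alpha=\delta$.

The target $u=0$ saves at least $\delta\|x_t\|^\nu$ in round $t$. If at least half of the $x_t$ have norm above $\rho/6$, the regret is therefore at least $\delta(\rho/6)^\nu T/2$.

Otherwise, average over $u=\pm v$. The first term of $f_v$ rises by at most $\delta^\nu$ per round on average. The second term falls by $4\delta^\nu$ whenever $\|x_t\|\le\rho/6$, and never rises. So the regret is at least $\delta^\nu T$. ∎

For $\nu=2$, every single blind point can be improved by $\delta^2$. If $\|x\|\le\rho/6$, use $u=\pm v$; otherwise move a distance $\delta$ towards the origin. Thus a mixed strategy is needed to beat $\delta^2$, even offline.

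Access to a formula for the loss does not raise the exponent, nor does more smoothness.

**Theorem 2.5.** *Let $\mathcal K=\{x\ge0:\|x\|_1\le1\}$ and $\delta=\delta(n)\in(0,1]$. Suppose that a randomized polynomial-time algorithm, given a quadratic loss with $L=\beta=1$, outputs $x_1,\dots,x_T$ with $\mathbb E\,\mathfrak R_\delta(T)\le\delta^3T/(512n^7)$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Take a graph with adjacency matrix $G$, and an integer $2\le k\le n$. By [MS65], the minimum of $x^\top(I+G)x$ over probability vectors is the reciprocal of the independence number. Put
$$\gamma=\tfrac1{2k(k-1)},\qquad Q=I+G-\big(\tfrac1k+\gamma\big)\mathbf 1\mathbf 1^\top,\qquad F(x)=x^\top Qx.$$
The entries of $Q$ lie in $[-1,1]$, so $F/(2n)$ is an admissible loss. Call $x\in\mathcal K$ a *witness* if $F(x)<\gamma\|x\|_1^2$. If there is no independent set of size $k$, there is no witness. If there is one, then $F(u)=-\gamma$ for some $u\in\mathcal K$.

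In the latter case, suppose that no $x_t$ is a witness, and let $S$ be the average of $\|x_t\|_1^2$. The target $0$ saves at least $\delta\gamma S$ per round on $F$, and the target $u$ saves at least $\gamma\delta^2-2\delta\sqrt S$. Comparing $\sqrt S$ with $\gamma\delta/4$ shows that one of these is at least $\gamma^3\delta^3/16$. The regret on $F/(2n)$ is then at least $\delta^3T/(256n^7)$. By Markov's inequality, the algorithm outputs a witness with probability at least $1/2$. ∎

## 3 An efficient algorithm with cubic local regret

Fix $\delta\le1/16$, and set
$$\ell=2\log\frac{1+L/\beta}{\delta^2},\qquad\lambda=400n^2\ell\delta,\qquad\Gamma=\delta\big(L+\beta\delta\sqrt n\big).$$
We describe a deviation by $(a,u)\in[0,1]\times\mathcal K$, where $\alpha=a\delta$. Algorithm 1 runs gradient ascent over a convex relaxation $\mathcal W$ of the distributions of $(a,u)$. Its ingredients are defined in the next three subsections.

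> **Algorithm 1: Local regret minimization with learned noise**
>
> Choose any $\tilde{\mathbb E}_1\in\mathcal W$, and let $\eta=1/(\Gamma\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Let $m=\tilde{\mathbb E}_t[u]$, and draw the noise $y=y'+\zeta$ of Lemma 3.4.
> 2. If $m+y\in\mathcal K$, play $x_t=m+y$ and set $g=g_t$. Otherwise play $x_t=m$ and set $g=0$.
> 3. Form the polynomial $p_t(a,u)$ of equation (3) from $g$, $y$ and $\zeta$.
> 4. Update $\tilde{\mathbb E}_{t+1}=\Pi_{\mathcal W}[\tilde{\mathbb E}_t+\eta p_t]$.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 1 takes time $\mathrm{poly}(n,1/\delta)$ per round, and for $T\ge2$,*
$$\mathbb E\,\mathfrak R_\delta(T)=O\Big(n^3\ell\,\beta\delta^3\,T+\delta(L+\beta\delta)\sqrt{nT\log T}\Big).$$

### 3.1 The relaxation

Let $\mathcal W$ consist of the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $6$ in $(a,u)$ such that $\tilde{\mathbb E}[1]=1$ and:

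- (a) $\tilde{\mathbb E}[p^2]\ge0$ when $\deg p\le3$.
- (b) $\tilde{\mathbb E}[a(1-a)p^2]\ge0$ and $\tilde{\mathbb E}[(1-\|u\|^2)p^2]\ge0$ when $\deg p\le2$.
- (c) For each $h\in\{a,au_1,\dots,au_n\}$, both vectors $\tilde{\mathbb E}[(1\pm h)\cdot(1,u)]$ lie in the cone $\{(s,sx):s\ge0,\ x\in\mathcal K\}$.

This set is closed and convex, and has a polynomial-time separation oracle. It contains evaluation at every point of $[0,1]\times\mathcal K$.

Put $\varphi=(1,a,u)^{\otimes6}$. We identify a functional with the tensor $\tilde{\mathbb E}[\varphi]$, and a polynomial with the symmetric tensor $p$ satisfying $p(a,u)=\langle p,\varphi\rangle$. Norms and projections are Euclidean. The norm of a product of affine forms is at most the product of the norms of their coefficient vectors.

Given $\tilde{\mathbb E}\in\mathcal W$, write
$$m=\tilde{\mathbb E}[u],\qquad z=u-m,\qquad w=\tilde{\mathbb E}[az],\qquad C=\tilde{\mathbb E}[azz^\top].$$

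**Lemma 3.2.**

1. *$\|\tilde{\mathbb E}\|\le27$, $\operatorname{tr}C\le1$, and $ww^\top\preceq C$.*
2. *For every unit vector $b$ and all $v,v'$,*
$$\big|\tilde{\mathbb E}[a^2\langle b,z\rangle\langle v,z\rangle\langle v',z\rangle]\big|\le2\sqrt{v^\top Cv}\,\sqrt{v'^\top Cv'}.$$
3. *$m+Cb\in\mathcal K$ whenever $\|b\|_1\le1/4$.*

*Proof.* Note that $1-a=(1-a)^2+a(1-a)$. So for any sum of squares $S$ of degree at most $4$,
$$0\le\tilde{\mathbb E}[a^2S]\le\tilde{\mathbb E}[aS]\le\tilde{\mathbb E}[S],\qquad\tilde{\mathbb E}[\|u\|^2S]\le\tilde{\mathbb E}[S].$$
Viewed as a matrix indexed by triples, $\tilde{\mathbb E}[\varphi]$ is positive semidefinite with trace $\tilde{\mathbb E}[(1+a^2+\|u\|^2)^3]\le27$. Also $\operatorname{tr}C\le\tilde{\mathbb E}\|z\|^2\le1-\|m\|^2$. Condition (a) gives the Cauchy–Schwarz inequality for cubics, so $\langle v,w\rangle^2\le\tilde{\mathbb E}[a^2\langle v,z\rangle^2]\le v^\top Cv$. This proves part 1.

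For part 2, apply Cauchy–Schwarz to $a\langle b,z\rangle\langle v,z\rangle$ and $a\langle v',z\rangle$. Since $2\|u\|^2+2-\langle b,z\rangle^2$ is a sum of squares, $\tilde{\mathbb E}[a^2\langle v,z\rangle^2\langle b,z\rangle^2]\le4v^\top Cv$.

For part 3, adding the two vectors in (c) shows that $m\in\mathcal K$ and $\tilde{\mathbb E}[1\pm h]\in[0,2]$. Hence $\pm\tilde{\mathbb E}[hz]=\tilde{\mathbb E}[(1\pm h)z]\in2(\mathcal K-m)$. As $Ce_i=\tilde{\mathbb E}[au_iz]-m_i\tilde{\mathbb E}[az]$, we get $\pm Ce_i\in4(\mathcal K-m)$. Convexity finishes the proof. ∎

### 3.2 The noise

Let $P$ project onto the eigenvectors of $C$ with eigenvalue at least $\lambda$. Put $C_1=PC$, with pseudoinverse $C_1^+$. We first realize the relaxed moments on the range of $P$ by a true random vector, which makes rare long jumps.

**Lemma 3.3.** *One can efficiently sample a pair $(A,Z)$, with $A\in\{0,8\}$ and $Z\in\operatorname{range}P$, such that*
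$$\mathbb EA=1,\quad\mathbb EZ=0,\quad\mathbb E[AZ]=Pw,\quad\mathbb E[ZZ^\top]=C_1,\quad\mathbb E[Z^{\otimes3}]=\tilde{\mathbb E}[a^2(Pz)^{\otimes3}].$$
*Moreover $Z=Z'+Z''$, where $\|Z'\|\le40n$, and $Z''$ is a centered Gaussian independent of $(A,Z')$ with covariance at least $C_1/2$.*

*Proof.* Let $v_1,\dots,v_r$ be an orthonormal eigenbasis of the range of $P$, with eigenvalues $c_1^2\ge\dots\ge c_r^2$. Use the coordinates $\hat z_i=\langle v_i,z\rangle/c_i$. Then $\hat w=\tilde{\mathbb E}[a\hat z]$ has norm at most $1$.

For $\xi\in\mathbb R^r$ put $S_k=\sum_{i\ge k}\xi_i\hat z_i$. Telescoping $S_k^3-S_{k+1}^3$ gives
$$\tilde{\mathbb E}[a^2\langle\xi,\hat z\rangle^3]=\sum_k\xi_kQ_k(\xi),\qquad Q_k(\xi)=\tilde{\mathbb E}\big[a^2\hat z_k(S_k^2+S_kS_{k+1}+S_{k+1}^2)\big].$$
The quadratic form $Q_k$ involves only $\xi_k,\dots,\xi_r$, and $|Q_k(\xi)|\le6\|\xi\|^2/c_k$ by Lemma 3.2. Thus
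$$Q_k(\xi)=\frac6{c_k}\sum_{j=k}^r\rho_{kj}\langle b_{kj},\xi\rangle^2,$$
where $|\rho_{kj}|\le1$ and $(b_{kj})_j$ is an orthonormal basis of $\operatorname{span}(e_k,\dots,e_r)$.

Let $\epsilon,\epsilon'$ be independent uniform signs, and draw $(A,X)$ as follows.

- Take $(8,\hat w)$ and $(0,-\hat w)$ with probability $1/8$ each.
- For each pair $k\le j$, with probability $c_k^2/(8n(16n)^2)$, take $A=0$ and
$$X=\frac{16n}{c_k}\Big(\epsilon e_k+\epsilon'\sqrt{1+\epsilon\rho_{kj}}\;b_{kj}\Big).$$
- With the remaining probability, which is positive since $\sum c_k^2\le1$, take $(0,0)$.

Then $\mathbb EA=1$, $\mathbb EX=0$ and $\mathbb E[AX]=\hat w$. The pair $(k,j)$ contributes $\frac6{c_k}\rho_{kj}\xi_k\langle b_{kj},\xi\rangle^2$ to $\mathbb E\langle\xi,X\rangle^3$, and the first case contributes nothing. So the third moments are correct. Also
$$\mathbb E[XX^\top]=\tfrac14\hat w\hat w^\top+\tfrac1{8n}\sum_{k\le j}\big(e_ke_k^\top+b_{kj}b_{kj}^\top\big)\preceq\tfrac12I.$$
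Set $Z'=\sum_ic_iX_iv_i$. A jump of type $(k,j)$ uses only coordinates with $c_i\le c_k$, so $\|Z'\|\le16n(1+\sqrt2)\le40n$. Let $Z''$ have covariance $C_1-\mathbb E[Z'Z'^\top]$. ∎

The noise is $y=y_N$, where $N=\lceil\delta^{-1}\log(1/\delta)\rceil$ and
$$y_0=0,\qquad y_{j+1}=(1-\delta A_j)y_j+\delta Z_j,$$
for independent copies $(A_j,Z_j)$ of $(A,Z)$.

**Lemma 3.4.**

1. *One can sample $y$ as $y'+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $y'$ and $\Sigma=\delta C_1/64$.*
2. *$\mathbb E\|y\|^2\le\delta$.*
3. *For every $\beta$-smooth $f$ and a fresh pair $(A,Z)$,*
$$\big|\mathbb Ef(m+y-\delta Ay+\delta Z)-\mathbb Ef(m+y)\big|\le\beta\delta^3.$$
4. *$\Pr[m+y\notin\mathcal K]\le2e^{-\ell}$ and $\mathbb Ee^{5\|y\|}\le3$.*

*Proof.* Given all the $(A_j,Z'_j)$, the vector $y$ is Gaussian with covariance at least $\frac{\delta^2}2\sum_{j<N}(1-8\delta)^{2j}\,C_1\succeq\Sigma$. This proves part 1.

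We have $\mathbb Ey_j=0$ and $\mathbb E(1-\delta A)^2=1-2\delta+8\delta^2\le1-\delta$. So $\mathbb E\|y_{j+1}\|^2\le(1-\delta)\mathbb E\|y_j\|^2+\delta^2$, which gives part 2.

The vector $y_{N+1}$ has the law of $y_N+\delta Z\prod_{j<N}(1-\delta A_j)$, with $Z$ fresh. The added term has conditional mean zero, and its second moment is at most $\delta^2(1-\delta)^N\le\delta^3$. Smoothness gives part 3.

For part 4 we may assume $\lambda\le1$, since otherwise $y=0$. Fix a coordinate $i$, and let $v=C_1^+e_i$ and $\kappa=4\delta/\lambda$. We claim that
$$\mathbb Ee^{\gamma\langle v,y_j\rangle}\le e^{\kappa\gamma^2}\qquad\text{for all } |\gamma|\le5n\ell.$$
This holds for $j=0$. If it holds for $j$, then conditioning on $(A_j,Z_j)$ gives
$$\mathbb Ee^{\gamma\langle v,y_{j+1}\rangle}\le\mathbb Ee^{\kappa\gamma^2(1-\delta A)+\gamma\delta\langle v,Z\rangle}\le e^{\kappa\gamma^2}\Big(\mathbb Ee^{-2\kappa\gamma^2\delta A}\cdot\mathbb Ee^{2\gamma\delta\langle v,Z\rangle}\Big)^{1/2}.$$
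Here $\kappa\gamma^2\le\ell/4$, so $2\kappa\gamma^2\delta A\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the first expectation is at most $e^{-\kappa\gamma^2\delta}$. Next, $\|v\|\le1/\lambda$ gives $|2\gamma\delta\langle v,Z'\rangle|\le1$, and $\langle v,Z\rangle$ has variance at most $1/\lambda$. Using $e^x\le1+x+x^2$ on $[-1,1]$ for $Z'$, and the Gaussian formula for $Z''$, the second expectation is at most $e^{4\gamma^2\delta^2/\lambda}=e^{\kappa\gamma^2\delta}$. This proves the claim.

Let $b=C_1^+y$, so that $y=Cb$. The claim gives $\mathbb Ee^{5n\ell|b_i|}\le2e^{\ell/4}$ for each $i$, and so $\mathbb Ee^{5\ell\|b\|_1}\le2e^{\ell/4}$ by convexity. Markov's inequality and part 3 of Lemma 3.2 give the first assertion. The second follows from Jensen's inequality, because $\|y\|\le\|b\|_1$ and $\ell\ge1$. ∎

### 3.3 A cubic model of the loss

Write $x=m+y$. The deviation $(a,u)$ moves $x$ to $x+\theta-\alpha y$, where $\alpha=a\delta$ and $\theta=a\delta z$. For any $\theta\in\mathbb R^n$, put
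$$\theta_1=P\theta,\qquad\theta_2=\theta-\theta_1,\qquad\sigma=\langle\Sigma^+\zeta,\theta\rangle,\qquad s^2=\theta^\top\Sigma^+\theta=\mathbb E\sigma^2.$$
Given a vector $g$, define
$$M(\alpha,\theta)=\langle g,\theta_1\rangle\Big(1+\alpha+\frac\sigma2+\frac{\sigma^2-s^2}6\Big)+\langle g,\theta_2-\alpha y\rangle(1+\sigma).\tag{1}$$

**Lemma 3.5.** *Let $f$ be $\beta$-smooth and $g=\nabla f(x)$. For all fixed $\alpha\ge0$ and $\theta$,*
$$\big|\mathbb E[f(x+\theta-\alpha y)-f(x)-M(\alpha,\theta)]\big|\le\beta\big(\|\theta_2\|^2+\alpha^2\delta+\|\theta\|^2(s^2+\alpha)\big).$$

*Proof.* By mollification we may take $f$ to be $C^\infty$, with bounded higher derivatives. Gaussian integration by parts gives
$$\mathbb E[\partial_{\theta_1}F(\zeta)]=\mathbb E[\sigma F(\zeta)],\qquad\mathbb E[\partial^2_{\theta_1}F(\zeta)]=\mathbb E[(\sigma^2-s^2)F(\zeta)].\tag{2}$$
Let $d=\theta_2-\alpha y$ and $\Delta^2=\mathbb E\|d\|^2\le\|\theta_2\|^2+\alpha^2\delta$. Define
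$$h_0(\tau)=\mathbb Ef(x+\tau\theta_1),\qquad h_1(\tau)=\mathbb E\langle\nabla f(x+\tau\theta_1),d\rangle.$$
By smoothness, $\mathbb Ef(x+\theta_1+d)$ is within $\beta\Delta^2/2$ of $h_0(1)+h_1(1)$.

By (2), the first three derivatives of $h_0$ at $0$ are the expectations of $\langle g,\theta_1\rangle$ multiplied by $1$, $\sigma$ and $\sigma^2-s^2$. With $H=\nabla^2f(x+\tau\theta_1)$,
$$|h_0''''(\tau)|=\big|\mathbb E[(\sigma^2-s^2)\,\theta_1^\top H\theta_1]\big|\le2\beta\|\theta\|^2s^2.$$
The derivative of $d$ with respect to $\zeta$ in the direction $\theta_1$ is $-\alpha\theta_1$. So (2) also gives $h_1'(0)=\mathbb E[\sigma\langle g,d\rangle+\alpha\langle g,\theta_1\rangle]$, and
$$|h_1''(\tau)|=\big|\mathbb E[\sigma\,\theta_1^\top Hd+\alpha\,\theta_1^\top H\theta_1]\big|\le\beta\|\theta\|s\Delta+\alpha\beta\|\theta\|^2.$$
Expand $h_0$ to third order and $h_1$ to first order. The expansions sum to $\mathbb E[f(x)+M]$. Adding the three remainders and using $2\|\theta\|s\Delta\le\|\theta\|^2s^2+\Delta^2$ proves the lemma. ∎

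Since $M$ is a cubic in $(\alpha,\theta)$ with no constant term, $M(a\delta,a\delta z)/a$ is a polynomial of degree at most $5$ in $(a,u)$. The algorithm uses
$$p(a,u)=B(a,u)-\frac{M(a\delta,a\delta z)}a,\tag{3}$$
where the bonus is
$$B(a,u)=\beta\Big(a\delta^2\|(I-P)z\|^2+256\,a\delta^3\,z^\top C_1^+z+5\delta^3\Big).$$
The next lemma is the core of the argument. It says that $p$ overestimates the saving of every deviation, yet is small under the relaxation.

**Lemma 3.6.** *Let $f$ be $\beta$-smooth, and let $p^*$ be the expectation of (3) when $g=\nabla f(x)$. Then:*

1. *$\frac1a\mathbb E[f(x)-f(x+a\delta(u-x))]\le p^*(a,u)$ for all $(a,u)\in(0,1]\times\mathcal K$.*
2. *$\tilde{\mathbb E}[p^*]\le O(n^3\ell\beta\delta^3)$.*

*Proof.* As $\|z\|\le2$, the error in Lemma 3.5 at $(a\delta,a\delta z)$ is at most $aB(a,u)$. This is part 1.

The monomials of $M$ have the types $\alpha$, $\theta$, $\alpha\theta_1$, $\theta_1^{\otimes2}$, $\theta_1\otimes\theta_2$ and $\theta_1^{\otimes3}$. Lemma 3.3, together with $\tilde{\mathbb E}[z]=0$ and $PC(I-P)=0$, therefore gives
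$$\tilde{\mathbb E}\big[M(a\delta,a\delta z)/a\big]=\mathbb E_{A,Z}\,M(\delta A,\delta Z)$$
for all $g,y,\zeta$, with $(A,Z)$ fresh. Apply Lemma 3.5 at $(\delta A,\delta Z)$, and then part 3 of Lemma 3.4:
$$-\mathbb EM(\delta A,\delta Z)\le\beta\delta^3\Big(1+\mathbb E\big[A^2+\|Z\|^2(64Z^\top C_1^+Z+A)\big]\Big)=O(n^3\beta\delta^3).$$
The last step uses $\|Z'\|\le40n$, $\mathbb E[Z^\top C_1^+Z]\le n$, and Gaussian fourth moments for $Z''$. Finally,
$$\tilde{\mathbb E}[B]\le\beta\big(n\lambda\delta^2+256n\delta^3+5\delta^3\big)=O(n^3\ell\beta\delta^3).\qquad∎$$

### 3.4 Proof of Theorem 3.1

Let $\mathbb E_t$ condition on the past and on $f_t$, and put $\bar p_t=\mathbb E_tp_t$.

*Size of the estimates.* The Gaussian vector $h=\delta\Sigma^+\zeta$ has $\mathbb E\|h\|^2\le64n\delta/\lambda\le1$. At $\theta=a\delta z$ we have $\sigma=a\langle h,z\rangle$ and $s^2=\mathbb E\sigma^2$. Expanding (1) into products of affine forms,
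$$\big\|M(a\delta,a\delta z)/a\big\|=O\big(\delta\|g\|(1+\|y\|)(1+\|h\|)^2\big).\tag{4}$$
The matrix of the quadratic form in $B$ has operator norm at most $\beta\delta^2$, so $\|B\|=O(\beta\delta^2\sqrt n)$. All fixed moments of $\|y\|$ and $\|h\|$ are $O(1)$. Hence $\mathbb E_t\|p_t\|^2=O(\Gamma^2)$.

*Leaving the domain.* Define
$$D_t(a,u)=\tfrac1a\big[f_t(x_t)-f_t(x_t+a\delta(u-x_t))\big].$$
Apart from unbiased noise in $g$, which enters $p_t$ linearly, the algorithm departs from the setting of Lemma 3.6 only when $m+y\notin\mathcal K$. Within distance $\|y\|$ of $\mathcal K$, gradients are bounded by $L+\beta\|y\|$. By (4), part 4 of Lemma 3.4 and Cauchy–Schwarz, this event changes $\mathbb E_tD_t$, and $\bar p_t$ in norm, by $O(\delta(L+\beta)e^{-\ell/2})=O(\beta\delta^3)$. Thus for all $(a,u)\in(0,1]\times\mathcal K$,
$$\mathbb E_tD_t(a,u)\le\bar p_t(a,u)-\tilde{\mathbb E}_t[\bar p_t]+O(n^3\ell\beta\delta^3).\tag{5}$$

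*Summing over rounds.* The set $\mathcal W$ has diameter at most $54$. The bound for online gradient ascent [Zin03] gives, for all $(a,u)$ simultaneously,
$$\sum_t\big(p_t(a,u)-\tilde{\mathbb E}_t[p_t]\big)\le\frac{54^2}{2\eta}+\frac\eta2\sum_t\|p_t\|^2.$$
Replacing $p_t$ by $\bar p_t$ on the left costs at most
$$27\Big\|\sum_t(p_t-\bar p_t)\Big\|+\Big|\sum_t\tilde{\mathbb E}_t[p_t-\bar p_t]\Big|.$$
Both sums are martingales. So both displayed bounds have expectation $O(\Gamma\sqrt T)$.

Finally, $|D_t|\le2\delta L$, and $D_t$ is $O(\delta(L+\beta\delta))$-Lipschitz in $(a,u)$. Azuma's inequality on a $1/T$-net of $(0,1]\times\mathcal K$ gives
$$\mathbb E\sup_{a,u}\Big|\sum_t(D_t-\mathbb E_tD_t)\Big|=O\big(\delta(L+\beta\delta)\sqrt{nT\log T}\big).\tag{6}$$
Since $\mathfrak R_\delta(T)\le\max\{0,\sup_{a,u}\sum_tD_t(a,u)\}$, the regret bound follows. Each round needs $O(n)$ eigendecompositions, $N$ steps of the chain and one projection onto $\mathcal W$. ∎

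## 4 Implications for offline and non-smooth optimization

### 4.1 Offline and stochastic optimization

Running Algorithm 1 on one repeated loss gives the following.

**Corollary 4.1.** *Let $f$ satisfy Assumption 2.1. After $\tilde O((1+L/\beta)^2\delta^{-4})$ stochastic gradient calls, a uniformly random iterate $x$ satisfies, for all $u\in\mathcal K$ and $\alpha\in[0,\delta]$,*
$$\mathbb Ef(x)\le\mathbb Ef\big((1-\alpha)x+\alpha u\big)+O(n^3\ell\beta\delta^3).$$

### 4.2 Non-smooth losses

The extra order can be traded for the smoothness assumption. Lipschitz losses then admit the exponent that gradient descent achieves for smooth ones. By Theorem 2.4, this exponent is optimal.

**Corollary 4.2.** *Suppose that $\mathcal K$ contains the ball of radius $r$ about the origin, and that the losses are only $L$-Lipschitz. An efficient learner with one gradient per round achieves*
$$\mathbb E\,\mathfrak R_\delta(T)=\frac L{\sqrt r}\cdot O\Big(n^{7/4}\delta^2\log(1/\delta)\,T+\delta\sqrt{nT\log T}\Big).$$

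*Proof.* Let $\rho=n^{7/4}\delta\sqrt r$. If $\rho\ge r$, the trivial bound $2\delta LT$ suffices. Otherwise extend $f_t$ to an $L$-Lipschitz function on $\mathbb R^n$, and let $\hat f_t(x)=\mathbb Ef_t(x+\rho\xi)$, with $\xi$ uniform in the unit ball. This function is $O(L\sqrt n/\rho)$-smooth, and $\nabla f_t(x+\rho\xi)$ is an unbiased estimate of its gradient [DBW12].

Run Algorithm 1 on the $\hat f_t$ over $(1-\rho/r)\mathcal K$, and play $x_t+\rho\xi_t\in\mathcal K$. For $u'=(1-\rho/r)u$, the points
$$(1-\alpha)(x_t+\rho\xi_t)+\alpha u\qquad\text{and}\qquad(1-\alpha)x_t+\alpha u'+\rho\xi_t$$
are within $2\delta\rho/r$ of each other. So, averaged over $\xi_t$, the saving of $u$ on $f_t$ exceeds that of $u'$ on $\hat f_t$ by at most $2L\delta\rho/r$. As in (6), removing this average costs $O(\delta L\sqrt{nT\log T})$. Now apply Theorem 3.1. ∎

## 5 An efficient algorithm for general deviations

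The improvement is not special to interpolation. As in the second-order result of [HSZ17], we now take $\mathcal K=\mathbb R^n$, but we still make no assumption on the continuity of the Hessian. We normalize $|f_t|$, $L$ and $\beta$ to be at most $1$.

**Theorem 5.1.** *Fix an integer $k\ge1$. Let $V:\mathbb R^n\to\mathbb R^{n\times q}$ be smooth, with $V$ and its derivatives up to order $k+2$ bounded by $1$ in operator norm. Suppose that $V$ and its first two derivatives can be evaluated. There is a learner, using one gradient query and $\mathrm{poly}(n,q,1/\delta)$ time per round, for which*
$$\mathbb E\max_{\|u\|\le1}\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t+\delta V(x_t)u)\big]\le c_k\,q^{O(1)}\Big(\delta^{3-\frac1{2k+1}}\,T+\delta\sqrt{T\log T}\Big).$$

Adding the bounds for $u$ and $-u$ and dividing by $\delta^2T$ gives a curvature guarantee. Along every field in the family, the average second difference of the actual losses is asymptotically nonnegative, as $T\to\infty$ and then $\delta\to0$.

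The stationary distribution no longer has a Gaussian summand. Instead, we imitate a deviation by slightly shifting the noise of many earlier steps of the chain.

*Proof.* We write $\lesssim$ to hide factors $c_kq^{O(1)}$. We may assume $q\delta\le1$, since no round contributes more than $\delta$. Let $N=\lceil\delta^{-2k/(2k+1)}\rceil$ and $J=kN$. Then $N\delta\le2$ and $(N\delta)^{2k}\lesssim1/N$. We aim for an error $\lesssim\delta^2/N$ per round.

*The strategy.* Use $\mathcal W$ for the unit ball of $\mathbb R^q$, with $a$ set to $1$. Take $Z$ from Lemma 3.3, now with threshold $\lambda=1/N$. In each round, iterate
$$x\mapsto x+\delta V(x)(m+Z)$$
from the origin with fresh copies of $Z$. Stop after a number of steps chosen uniformly from $\lceil\delta^{-3}\rceil$ consecutive integers starting at $J$, and play the endpoint $x$. Writing $f=f_t$, telescoping gives
$$\big|\mathbb Ef(x+\delta V(x)(m+Z))-\mathbb Ef(x)\big|\le2\delta^3.\tag{7}$$

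Condition on the stopping time and on the position $\xi_0$ that is $J$ steps before the end. For $\vartheta=(\vartheta_0,\dots,\vartheta_J)$ define
$$\xi_{j+1}=\xi_j+V(\xi_j)(\delta m+\vartheta_j),\qquad\Psi(\vartheta)=\xi_{J+1},\qquad H=f\circ\Psi.$$
Differentiate the recursion and apply the discrete Grönwall inequality. With respect to $\|\vartheta\|_1=\sum_j\|\vartheta_j\|$, this bounds the first three derivatives of $\Psi$ by $\exp(c_k(1+\|\vartheta\|_1))$.

From now on $\vartheta=(\delta Z_0,\dots,\delta Z_{J-1},0)$ consists of the last $J$ draws, so that $x=\xi_J$ and
$$f(x+\delta V(x)u)=H\big(\vartheta+(0,\dots,0,\delta z)\big).$$
Since $\mathbb E\|Z\|^2\le1$ and $\delta\|Z'\|\le40$, we have $\mathbb Ee^{c\delta\|Z\|}=1+O_c(\delta)$ for each $c$. Hence the derivative bounds have all fixed moments $\lesssim1$.

*Shifting the past.* Define weights $\omega_0,\dots,\omega_{J-1}$ by requiring, for every sequence $(b_j)$, that
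$$b_J-\sum_{j<J}\omega_jb_j=\frac1N\sum_{i=1}^N\sum_{l=0}^k(-1)^l\binom kl b_{J-li}.\tag{8}$$
Then $|\omega_j|\le2^k/N$. For $\theta\in\mathbb R^q$, with $\theta_1=P\theta$ and $\theta_2=\theta-\theta_1$, put
$$\mathbf w=(\omega_0\theta_1,\dots,\omega_{J-1}\theta_1,0),\qquad\mathbf e=(0,\dots,0,\theta)-\mathbf w.$$

**Lemma 5.2.** $\mathbb E\|D\Psi(\vartheta)\mathbf e\|^2\lesssim\|\theta_2\|^2+\|\theta\|^2/N$.

*Proof.* First take zero noise, so that $\xi_{j+1}=\phi(\xi_j)$ for $\phi=\mathrm{id}+\delta Vm$. The derivative of $\Psi$ in its $j$th argument along $\theta_1$ is
$$b_j=D(\phi^{J-j})(\xi_{j+1})\,U_0(\xi_j),\qquad U_0=V\theta_1.$$
By induction, its $l$th forward difference in $j$ is $D(\phi^{J-j-l})(\xi_{j+l+1})\,U_l(\xi_j)$, where
$$U_{l+1}=(U_l\circ\phi-U_l)-(D\phi\circ\phi^{l+1}-I)\,U_l.$$
This recursion gives $\|U_{l+1}\|_{C^{k-l-1}}\le c_k\delta\|U_l\|_{C^{k-l}}$. So the $k$th differences of $(b_j)$ are $\lesssim\delta^k\|\theta\|$. The inner sum in (8) is a sum of $i^k$ such differences. Hence
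$$\|D\Psi(0)\mathbf e\|\lesssim\|\theta_2\|+(N\delta)^k\|\theta\|.$$

Now switch on $\vartheta_0,\dots,\vartheta_{J-1}$ one at a time, and expand each change of $D\Psi\,\mathbf e$ to first order. The linear terms are martingale differences, so their sum has second moment $\lesssim J\delta^2\|\theta\|^2$. The remainders sum to $\lesssim J\delta^2\|\theta\|$ in $L^2$. Since $J\delta^2\lesssim1/N$, the lemma follows. ∎

*The model.* Each $\delta Z_j$ has an independent summand $\zeta_j\sim\mathcal N(0,\delta^2C_1/2)$. So (2) holds for derivatives along $\mathbf w$, with
$$\sigma=\frac2{\delta^2}\sum_j\omega_j\langle C_1^+\zeta_j,\theta\rangle,\qquad s^2=\mathbb E\sigma^2\lesssim\frac{\theta^\top C_1^+\theta}{N\delta^2}.$$
With all derivatives taken at $\vartheta$, define
$$M(\theta)=\partial_{\mathbf w}H\cdot\Big(1+\frac\sigma2+\frac{\sigma^2-s^2}6\Big)+\partial_{\mathbf e}H\cdot(1+\sigma)+\tfrac12\big\langle\nabla f(\Psi),D^2\Psi[\mathbf e,\mathbf e]\big\rangle.$$
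This cubic in $\theta$ is computable from the gradient of $f$ at $\Psi(\vartheta)=x+\delta V(x)m$. We claim that
$$\big|\mathbb E[H(\vartheta+\mathbf w+\mathbf e)-H(\vartheta)-M(\theta)]\big|\lesssim e^{c_k\|\theta\|}\Big(\|\theta_2\|^2+\|\theta\|^2\big(s^2+\tfrac1N+\|\theta\|\big)\Big).\tag{9}$$

To prove this, mollify $f$ as before and suppress the factor $e^{c_k\|\theta\|}$. Let $\Delta^2=\|\theta_2\|^2+\|\theta\|^2/N+\|\theta\|^4$. By Lemma 5.2, $D\Psi\,\mathbf e$ has $L^2$ norm $\lesssim\Delta$ at each point $\vartheta+\tau\mathbf w+\tau'\mathbf e$ with $\tau,\tau'\in[0,1]$. There are three errors.

- Expand $H$ along $\mathbf e$ from $\vartheta+\mathbf w$. We have
$$\partial_{\mathbf e}^2H=\nabla^2f[D\Psi\mathbf e,D\Psi\mathbf e]+\langle\nabla f,D^2\Psi[\mathbf e,\mathbf e]\rangle.$$
The first term contributes $\lesssim\Delta^2$. Replacing the second by its value at $\vartheta$ costs $\lesssim\|\theta\|^3$.
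- Expand $h_0(\tau)=\mathbb EH(\vartheta+\tau\mathbf w)$ to third order. By (2), $|h_0''''|=|\mathbb E[(\sigma^2-s^2)\partial_{\mathbf w}^2H]|\lesssim\|\theta\|^2s^2$.
- Expand $h_1(\tau)=\mathbb E\,\partial_{\mathbf e}H(\vartheta+\tau\mathbf w)$ to first order. We have
$$h_1'=\mathbb E\,\nabla^2f[D\Psi\mathbf w,D\Psi\mathbf e]+\mathbb E\langle\nabla f,D^2\Psi[\mathbf w,\mathbf e]\rangle.$$
Differentiating the first term by (2) and the second directly gives $|h_1''|\lesssim\|\theta\|s\Delta+\|\theta\|^3$.

By (2), the retained terms sum to $\mathbb E[H(\vartheta)+M(\theta)]$. This proves (9).

*The regret.* Feed gradient ascent the polynomial $p_t(u)=B(u)-M(\delta z)$, where
$$B(u)=c\,\delta^2\Big(\|(I-P)z\|^2+\frac{1+z^\top C_1^+z}N\Big).$$
Here $c\lesssim1$ is chosen so that $B(u)$ dominates the error in (9) at $\theta=\delta z$, for all $\|u\|\le1$. Put $d_t=\mathbb E_t[f(x)-H(\vartheta)]$. The expected saving of $u$ in round $t$ is then at most $d_t+\bar p_t(u)$.

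We have $\tilde{\mathbb E}[B]\lesssim\delta^2/N$. By Lemma 3.3, $\tilde{\mathbb E}[M(\delta z)]$ and $\mathbb E_ZM(\delta Z)$ differ only in the monomials of type $\theta_2^{\otimes2}$, which contribute $\lesssim\delta^2\lambda$ in expectation. Apply (9) at $\theta=\delta Z$, where its right side has mean $\lesssim\delta^2/N$, and then apply (7). This gives
$$d_t+\tilde{\mathbb E}_t[\bar p_t]\lesssim\delta^2/N.$$
Subtracting yields the analogue of (5).

Since $\lambda=1/N$, the Gaussian coefficients of $\sigma$ as a form in $z$ have variance $\lesssim1$. Hence $\mathbb E_t\|p_t\|^2\lesssim\delta^2$. The summation in Section 3.4, with $\eta=1/(\delta\sqrt T)$ and a net of the unit ball of $\mathbb R^q$, completes the proof. ∎

## 6 Local equilibria of non-convex games

Consider a game in which player $i$ chooses $x^i\in\mathcal K_i$ and suffers the loss $f_i(x^i,x^{-i})$. The following is the equilibrium notion of [CDL+24] for interpolation deviations.

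**Definition 6.1.** A distribution $\mu$ over joint actions is an *$(\varepsilon,\delta)$-local equilibrium* if, for every player $i$, every $u\in\mathcal K_i$ and every $\alpha\in[0,\delta]$,
$$\mathbb E_\mu f_i(x)\le\mathbb E_\mu f_i\big((1-\alpha)x^i+\alpha u,\ x^{-i}\big)+\varepsilon.$$

**Theorem 6.2.** *Suppose that each $f_i(\cdot,x^{-i})$ satisfies Assumption 2.1. Let the players independently run Algorithm 1 for $\tilde O((1+L/\beta)^2\delta^{-4})$ rounds. Then the law of the joint action in a uniformly random round is an $(O(n^3\ell\beta\delta^3),\delta)$-local equilibrium. For the realized empirical distribution, each player's largest saving obeys the same bound in expectation.*

*Proof.* Given the past, the loss $f_i(\cdot,x_t^{-i})$ is independent of player $i$'s current draw, so Theorem 3.1 applies to her. Her largest saving under the empirical distribution is $\mathfrak R_\delta(T)/T$. This gives the second claim. The first follows because a maximum of expectations is at most the expectation of the maximum. ∎

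The number of rounds does not depend on the number of players, and each player sees only her own gradients. The same proof turns Corollary 4.2 and Theorem 5.1 into equilibrium guarantees. Conversely, Theorems 2.4 and 2.5 concern one-player games, and their proofs allow weights on the points $x_t$. So they also limit centralized algorithms that list the support of an equilibrium.

## 7 Concluding remarks

For interpolation deviations, the best exponent of $\delta$ that an efficient player can attain is $3$ for smooth losses and $2$ for Lipschitz losses. As with any coarse equilibrium, the guarantee concerns the distribution of play, and does not say that each action played is a local minimum.

Three questions remain. The factor multiplying $\delta^3$ lies between roughly $n$ and $n^3$. We have not proved a matching lower bound in the setting of Section 5. Finally, our algorithms solve a large semidefinite program in each round, and it would be valuable to learn the noise by a cheaper rule.
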